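# On accelerated asymptotic Lagrangian duality for subanalytic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of Lagrangians can close the duality gap of a nonconvex problem, but the gap may decay like an arbitrarily small power of the penalty parameter. We remove this slowness for globally subanalytic data, such as semialgebraic data. We construct weights, independent of the problem, with the following property. Under strong asymptotic duality, a weighted sum of $m+1$ dual values with parameters in $[c,2c]$ tends to the finite optimal primal value geometrically in $m$, for every fixed $c$ above a problem-dependent threshold.

We then consider nonsmooth equality constrained problems with a coercive penalized objective and a known feasible point. For almost every choice of an anchor point, and $c$ above a threshold, the same weights accelerate ordinary descent methods. They bring us within $\varepsilon$ of a feasible, asymptotically stationary point in $O(\log^2(1/\varepsilon))$ steps. A slowly increasing parameter removes the threshold, at the cost of a power of $\log\log(1/\varepsilon)$. The limit is a global solution if the problem is convex or the starting point is nearly optimal. No constraint qualification, Lagrange multiplier, error bound or second-order condition is assumed.

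**Contents**

1. Introduction
2. Basic facts and extrapolation weights
3. Equality constrained problems
4. Limits of acceleration
5. Conclusions

## 1 Introduction

Our object of study is the problem (P):

$$\text{minimize } f_0(x) \text{ subject to } x\in X_0,$$

where $X_0\subset\mathbb R^n$ is closed and $f_0:\mathbb R^n\to\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$ is lower semicontinuous. Its optimal value

$$M_P:=\inf_{x\in X_0}f_0(x)$$

is assumed to be finite. The data may be nonconvex and nonsmooth.

Building on work of Burachik and Yang [9], Burachik [8] associated with (P) a sequence of Lagrangians, and gave conditions under which their dual values converge to $M_P$. She had two motives. A single Lagrangian which closes the gap tends to be nonsmooth near the solutions, and changing the Lagrangian along the iterations might accelerate a duality scheme. That paper proves no rate, and its results for equality constraints assume a global error bound. It leaves algorithms, and applications such as polynomial optimization, for future work.

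Here we ask how fast a scheme based on a sequence of Lagrangians can be when the problem has no regularity at all. The prospects look poor. In a one-variable polynomial problem, the gap of the augmented Lagrangian can be of order $c^{-\alpha}$ or worse for every multiplier, where $c$ is the penalty parameter and $\alpha>0$ is as small as we please (Example 17). High accuracy therefore seems to require a huge penalty parameter, and hence badly conditioned subproblems.

We show that it does not, provided the data are globally subanalytic. First, we construct one table of weights which turns asymptotic duality into geometric convergence, while the parameter stays in a fixed interval above a threshold (Theorem 5).

Second, we apply these weights to the output of a descent method, such as the proximal gradient method (Theorem 13). We assume coercivity, a generic anchor point, and either a feasible starting point or convexity. The scheme approximates an asymptotically stationary point to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps. A variant which needs no knowledge of the threshold is slower only by a power of $\log\log(1/\varepsilon)$.

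Known fast rates rest on regularity. The method of multipliers converges linearly with a bounded penalty parameter near a primal-dual solution satisfying a second-order sufficient condition [6, 16]. Analyses based on the Kurdyka–Łojasiewicz inequality need no second-order condition [2, 3], but give only sublinear rates when the Łojasiewicz exponent exceeds $1/2$. Xu, Li and Pong [22] and Tao [21] recently extended such analyses to penalty and smoothing methods whose parameters degenerate along the iterations.

For unconstrained problems, local polylogarithmic step counts were obtained by Davis and Jiang [12] under quadratic growth, and by Davis, Drusvyatskiy and Jiang [11] under fourth-order growth. Both need further structural assumptions. Theorem 13 allows every growth exponent and arbitrarily degenerate constraints. As in all these works, our constants depend on the problem. The point is that the rate is obtained from ordinary descent steps and a fixed linear combination of their outputs.

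Extrapolation along a penalty path goes back to Fiacco and McCormick [17], who treat regular problems. Bach [4] applies it to smoothing and regularization. At a singular limit the path is a series in $c^{-1/p}$ for an unknown integer $p$. The endgame of Morgan, Sommese and Wampler [19] exploits this for systems of equations, and estimates $p$ along the way. Basu and Mohammad-Nezhad [5] compute the corresponding reparametrization for central paths of semidefinite programs.

We use the same expansions, but never determine $p$. We round the zeros of a Chebyshev polynomial, in a logarithmic coordinate, to the simplest nearby fractions. The resulting weights work for all $p$ at once. Chebyshev weights are classical in convergence acceleration [10], but to our knowledge this rounding, and the resulting rates, are new.

Section 2 constructs the weights and proves the duality result. Section 3 analyses the descent scheme, and treats objective functions which are unbounded below. Section 4 shows that the signed weights and the threshold are needed, and that fixed weights cannot beat a geometric rate. Section 5 concludes.

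## 2 Basic facts and extrapolation weights

### 2.1 Subanalytic functions

Throughout, *subanalytic* means globally subanalytic [14]. A function is subanalytic when its graph is. This class contains all semialgebraic functions, and all restrictions of real analytic functions to compact boxes. It thus covers polynomial, semidefinite, rank and bounded integrality constraints.

We write $\partial$ for the limiting subdifferential [20] with respect to $x$. We use four known facts. For the first three see [13, 14], and for the last see [7].

**(F1)** A set defined from subanalytic sets by a first-order formula is subanalytic. This applies to infima, suprema and subdifferentials. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals.

**(F2)** Finitely many subanalytic sets admit a compatible cylindrical decomposition into finitely many $C^2$ cells.

**(F3)** A subanalytic map $\xi:[c_0,\infty)\to\mathbb R^d$ equals, for large $c$, an absolutely convergent series $\sum_{j\ge j_0}\xi_jc^{-j/p}$, with integers $j_0$ and $p\ge1$.

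**(F4)** If $\psi:\mathbb R^n\to\mathbb R_\infty$ is lower semicontinuous and subanalytic, then $\operatorname{dom}\psi$ is a finite union of subanalytic $C^2$ manifolds $M$ on which $\psi$ is $C^2$, with the following property. For $x\in M$ and $b\in\partial\psi(x)$, the derivative of $\psi|_M$ at $x$ is the restriction of $\langle b,\cdot\rangle$ to the tangent space.

By (F3), a subanalytic function of $c$ is eventually smooth and bounded by a power of $c$. If it is positive, it is also eventually bounded below by a power of $c$. If $\xi$ is bounded, then there is $c_*>0$ such that

$$\xi(c)=\sum_{j\ge0}\xi_jc^{-j/p}\quad(c\ge c_*),\qquad A:=\sum_{j\ge1}\|\xi_j\|c_*^{-j/p}<\infty. \tag{1}$$

### 2.2 Weights for all rational exponents

We want to recover the limit $\xi_0$ in (1) from values of $\xi$ on $[c,2c]$.

**Definition 1.** Fix an integer $m\ge1$. For $l=0,\dots,m+1$ let

$$\theta_l:=\frac{l\pi}{2m+2},\qquad \tau_l:=\cos^2\theta_l,\qquad \mu_l:=-m\log_2\tau_l,$$

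so that $0=\mu_0<\mu_1<\dots<\mu_{m+1}=\infty$. For $l=1,\dots,m$, let $e_l$ be the least of the rational numbers of smallest denominator in $[\mu_l,\mu_{l+1})$. Put $t_l:=2^{-e_l/m}\in(\tau_{l+1},\tau_l]$. The *weights* $\omega_{m,i}$ and the *extrapolation operator* $R_m$ are given by

$$W_m(t):=\prod_{l=1}^m\frac{t-t_l}{1-t_l}=\sum_{i=0}^m\omega_{m,i}t^i,\qquad R_m\xi(c):=\sum_{i=0}^m\omega_{m,i}\,\xi(2^{i/m}c).$$

For $m=1$ this is Richardson's rule $2\xi(2c)-\xi(c)$. The next lemma says that the rounding creates the zeros we need, and keeps $W_m$ polynomially bounded on $[0,1]$.

**Lemma 2.** *The following hold for every $m\ge1$.*

*(i) $\sum_i\omega_{m,i}=1$ and $\sum_i|\omega_{m,i}|\le8^m$.*

*(ii) $|W_m(t)|\le4(m+1)^4$ for $t\in[0,1]$.*

*(iii) If $j,p$ are positive integers and $e:=j/p\le m/(100p^4)$, then $W_m(2^{-e/m})=0$.*

**Proof:** Let $U_m$ be the Chebyshev polynomial of the second kind, and set

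$$V(t):=\prod_{l=1}^m(t-\tau_l)=4^{-m}U_m(2t-1).$$

On $[0,1]$ we have $|V|\le V(1)=(m+1)4^{-m}$. Since $t_l\le\tau_l$,

$$\prod_{l=1}^m(1-t_l)\ge V(1). \tag{2}$$

(i) Clearly $W_m(1)=1$. By (2),

$$\sum_i|\omega_{m,i}|=\prod_l\frac{1+t_l}{1-t_l}\le\frac{2^m}{V(1)}\le8^m.$$

(ii) Let $t\in[\tau_{k+1},\tau_k]$, where $0\le k\le m$. Then $|t-t_l|$ is at most $\tau_l-t$ for $l<k$, at most $1$ for $l=k$, and at most $t-\tau_{l+1}$ for $l>k$. Hence

$$\prod_{l=1}^m|t-t_l|\le\prod_{\substack{1\le l\le m+1\\ l\ne k,\,k+1}}|t-\tau_l|.$$

Since $\tau_{m+1}=0$, the polynomial on the right is $tV(t)$ with at most two linear factors removed.

Suppose a polynomial of degree at most $m+1$ vanishes at $\tau\in[0,1]$. By the mean value theorem and Markov's inequality, dividing it by $t-\tau$ multiplies its maximum modulus on $[0,1]$ by at most $2(m+1)^2$. The right side above is therefore at most $4(m+1)^4V(1)$. Now use (2).

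(iii) The function $\theta\mapsto-m\log_2\cos^2\theta$ has derivative $(2m/\ln2)\tan\theta$. It follows that $\mu_l\ge m\theta_l^2$, and that

$$\mu_{l+1}-\mu_l\le\frac{\pi}{\ln2}\tan\theta_{l+1}<5\theta_{l+1}\qquad\text{whenever }\theta_{l+1}\le\tfrac15. \tag{3}$$

Choose $l\in\{0,\dots,m\}$ with $e\in[\mu_l,\mu_{l+1})$. If $l\ge1$, then

$$\theta_{l+1}\le2\theta_l\le2\sqrt{e/m}\le\frac1{5p^2}.$$

If $l=0$, the bound $\theta_1\le1/(5p^2)$ follows from $m\ge100p^3$. By (3), the interval has length less than $1/p^2$ in both cases. This excludes $l=0$, because $e\ge1/p$.

The numbers $e$ and $e_l$ lie in this interval, and both have denominator at most $p$. Two distinct fractions of this kind differ by at least $1/p^2$. Thus $e=e_l$. ♠

**Proposition 3.** *If $\xi$ satisfies (1), then for all $c\ge c_*$ and all $m\ge1$,*

$$\|R_m\xi(c)-\xi_0\|\le4A(m+1)^4\left(\frac{c_*}{c}\right)^{m/(100p^4)}.$$

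**Proof:** Substituting (1) and using $W_m(1)=1$ gives

$$R_m\xi(c)-\xi_0=\sum_{j\ge1}\xi_jc^{-j/p}\,W_m\big(2^{-j/(pm)}\big).$$

By Lemma 2(iii), the terms with $j/p\le m/(100p^4)$ vanish. In each remaining term, apply Lemma 2(ii) and the inequality $c^{-j/p}\le c_*^{-j/p}(c_*/c)^{m/(100p^4)}$. ♠

The rate is thus geometric as soon as $c$ lies strictly inside the range of validity of (1).

### 2.3 Strong duality at a geometric rate

Let $\Lambda$ be a nonempty set of dual variables in a Euclidean space. A function $\mathcal L:\mathbb R^n\times\Lambda\times[1,\infty)\to\mathbb R_\infty$ defines Lagrangians $L_k:=\mathcal L(\cdot,\cdot,k)$ and dual values

$$M_D(c):=\sup_{\lambda\in\Lambda}\inf_{x\in\mathbb R^n}\mathcal L(x,\lambda,c).$$

The following notion is taken from [8, Definition 1].

**Definition 4.** The sequence $\{L_k\}$ has *strong asymptotic duality* if $\liminf_{k\to\infty}M_D(k)=M_P$.

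**Theorem 5.** *Assume that $\Lambda$ and $\mathcal L$ are subanalytic, and that $\{L_k\}$ has strong asymptotic duality. Then there are $\bar c,C,\rho>0$ such that*

$$|R_mM_D(c)-M_P|\le C(m+1)^4(\bar c/c)^{\rho m}\qquad\text{for all }c\ge\bar c,\ m\ge1.$$

**Proof:** By (F1), each of the sets $\{M_D=+\infty\}$ and $\{M_D=-\infty\}$ is bounded or contains a half-line. Since $M_P$ is finite, both are bounded. So $M_D$ is finite and subanalytic for large $c$. By (F3) it has a limit in $[-\infty,+\infty]$, which must be $M_P$. Hence $M_D$ satisfies (1) with $\xi_0=M_P$, and Proposition 3 applies. ♠

## 3 Equality constrained problems

Theorem 5 uses exact dual values, and these require global minimization. We now show that descent steps suffice to compute a primal point quickly.

Let $X_0=\{x:h(x)=0\}$. Let $\Phi$ be a penalty term, for instance $\Phi=\sigma\circ h$ with an augmenting function $\sigma$. We use two assumptions.

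**(A1)** $f_0$ and $\Phi$ are subanalytic, $\Phi:\mathbb R^n\to[0,\infty)$ is continuous, and $\Phi^{-1}(0)=X_0$.

**(A2)** $f_0+\Phi$ has bounded level sets.

Under (A2), the number $B:=\min(f_0+\Phi)$ is finite. Given an *anchor* $a\in\mathbb R^n$, define

$$L(x,c):=f_0(x)+c\,\Phi(x)+\frac1{2c}\|x-a\|^2,\qquad c\ge2. \tag{4}$$

Without its last term, this is the augmented Lagrangian of [8] at the dual variable $(0,c)$.

We call $x^*\in X_0$ *asymptotically stationary* if there are $x^k\to x^*$, $\gamma_k\to\infty$ and $w_k\in\partial(f_0+\gamma_k\Phi)(x^k)$ with $w_k\to0$. For $C^1$ data and $\Phi=\frac12\|h\|^2$, such a point satisfies the approximate KKT condition of [1]. It is then a KKT point if, for example, $Dh(x^*)$ is onto.

### 3.1 Critical curves

The anchor serves to make each subproblem nondegenerate, however degenerate (P) may be.

**Definition 6.** Let $S(c):=\{y:0\in\partial L(y,c)\}$. The anchor is *regular at* $c$ if $S(c)$ is finite, $L(\cdot,c)$ is one-to-one on $S(c)$, and there is $\kappa\ge1$ with the following property. Whenever $w\in\partial L(x,c)$ and $\|w\|\le1/\kappa$, some $y\in S(c)$ satisfies

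$$\|x-y\|\le\kappa\|w\|,\qquad |L(x,c)-L(y,c)|\le\kappa\|w\|^2. \tag{5}$$

The anchor is *regular* if it is regular at all large $c$.

For fixed $c$, the next proof follows the genericity argument of Drusvyatskiy, Ioffe and Lewis [15].

**Lemma 7.** *Under (A1), almost every anchor is regular. If $f_0$ and $\Phi$ are also convex, then every anchor is regular.*

**Proof:** Fix $c$ and let $\psi:=cf_0+c^2\Phi+\frac12\|\cdot\|^2$. Then

$$cL(x,c)=\psi(x)-\langle a,x\rangle+\tfrac12\|a\|^2,$$

so $w\in\partial L(x,c)$ if and only if $a+cw\in\partial\psi(x)$.

Take the manifolds $M$ given by (F4). For $x\in M$, the set $\partial\psi(x)$ lies in an affine space of dimension $n-\dim M$. Therefore

$$\Gamma_M:=\{(b,x):x\in M,\ b\in\partial\psi(x)\}$$

has dimension at most $n$. Apply (F2) to these sets, with $b$ as the first $n$ coordinates, and let $U\subset\mathbb R^n$ be an open cell of the base. By the dimension bound, each cell of $\Gamma_M$ over $U$ is the graph of a $C^2$ map from $U$ into $M$. Hence

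$$(\partial\psi)^{-1}(b)=\{y_1(b),\dots,y_r(b)\}\qquad(b\in U),$$

where the $y_j$ are $C^2$ maps with distinct values at every $b$. By (F4), $\psi\circ y_j$ is $C^2$, with gradient $Dy_j(b)^{\mathsf T}b$.

Let $a\in U$. The $C^2$ function $b\mapsto\psi(y_j(b))-\langle a,y_j(b)\rangle$ has zero gradient at $b=a$. Taking $b=a+cw$ gives (5) for large $\kappa$.

Next, the function $b\mapsto\psi(y_j(b))-\langle b,y_j(b)\rangle$ has gradient $-y_j(b)$. Two of these functions therefore agree only on a hypersurface. So $L(\cdot,c)$ is one-to-one on $S(c)$ for almost every $a\in U$. We conclude that almost every $a\in\mathbb R^n$ is regular at $c$.

The set of pairs $(a,c)$ such that $a$ is not regular at $c$ is subanalytic by (F1). Here we use that a subanalytic set is finite exactly when all its points are isolated. By Fubini's theorem, for almost every $a$ the exceptional values of $c$ form a null set. By (F1) this set is finite.

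In the convex case $L(\cdot,c)$ is strongly convex with modulus $1/c$. Thus $S(c)$ is a single point, and (5) holds with $\kappa=c$. ♠

**Lemma 8.** *Assume (A1) and (A2), and let $a$ be regular. There are $c^\circ\ge2$, $N\ge1$ and subanalytic curves $x_1,\dots,x_r$ such that $S(c)=\{x_1(c),\dots,x_r(c)\}$ for $c\ge c^\circ$. With $v_j(c):=L(x_j(c),c)$, the following hold.*

*(i) For $c\ge c^\circ$ we have $|v_j'(c)|\le c^N$ and $v_{j+1}(c)-v_j(c)\ge c^{-N}$, and $\kappa=c^N$ is admissible in Definition 6.*

*(ii) If $\alpha:=\limsup_{c\to\infty}v_j(c)<\infty$, then $x_j(c)$ converges to an asymptotically stationary point $x^*\in X_0$ with $f_0(x^*)\le\alpha$.*

*(iii) For $c\ge c^\circ$, $x_1(c)$ is the unique global minimizer of $L(\cdot,c)$. It converges to a solution of (P), and $v_1(c)\to M_P$.*

**Proof:** By (A2), $L(\cdot,c)$ has a global minimizer, so $S(c)$ is nonempty. By (F2), for large $c$ the finite sets $S(c)$ are traced by finitely many subanalytic curves. Their values $v_j$ are distinct and eventually smooth, so we can number them in increasing order.

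(i) The functions $|v_j'|$ and $1/(v_{j+1}-v_j)$ are subanalytic, and so is the infimum of the admissible $\kappa$. Apply (F3), noting that any number larger than an admissible $\kappa$ is admissible.

(ii) Along the curve we have $f_0+\Phi\le v_j(c)$ and $B+(c-1)\Phi\le v_j(c)$. By (A2) the curve is bounded, so by (F3) it has a limit $x^*$. The second inequality gives $\Phi(x^*)=0$, and lower semicontinuity gives $f_0(x^*)\le\alpha$. Finally, $(a-x_j(c))/c$ belongs to $\partial(f_0+c\Phi)(x_j(c))$ and tends to zero.

(iii) The first claim follows from the ordering of the $v_j$. Comparison with feasible points gives $\limsup v_1\le M_P$. By (ii), the limit $x^*$ solves (P). Also $\liminf v_1\ge f_0(x^*)=M_P$. ♠

Proposition 3 and Lemma 8(iii) immediately give a primal version of Theorem 5.

**Corollary 9.** *Under the hypotheses of Lemma 8, for every sufficiently large fixed $c$, the points $R_mx_1(c)$ converge geometrically to a global solution of (P). The values $R_mv_1(c)$ converge geometrically to $M_P$.*

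### 3.2 A descent scheme

We place one condition on the method used for the subproblems. It follows from the usual sufficient decrease and relative error conditions [3], when their constants depend polynomially on $c$.

**(A3)** There are $\beta\ge1$ and $\nu\ge0$ with the following property. Given $c\ge2$ and $y_0\in\operatorname{dom}f_0$, the method produces points $y_l$ and subgradients $w_l\in\partial L(y_l,c)$ such that

$$L(y_l,c)\le L(y_{l-1},c)-\frac{\|w_l\|^2}{\beta c^\nu},\qquad l\ge1.$$

**Remark 10.** Under (A1) and (A2), the proximal point method with unit step satisfies (A3) with $\beta=2$ and $\nu=0$.

For the proximal gradient method, let $f_0=f+g$, with $g$ lower semicontinuous and bounded below. Suppose that $f$ and $\Phi$ are $C^1$, with Lipschitz gradients on a convex set containing $\operatorname{dom}g$. On that set, the gradient of the smooth part $F$ of (4) has Lipschitz constant $\ell c$, for a fixed $\ell\ge1$.

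Use the step size $1/(2\ell c)$ and write $\Delta:=y_l-y_{l-1}$. The step decreases $L$ by at least $\ell c\|\Delta\|^2/2$. The subgradient $w_l:=\nabla F(y_l)-\nabla F(y_{l-1})-2\ell c\Delta$ has norm at most $3\ell c\|\Delta\|$. So (A3) holds with $\beta=18\ell$ and $\nu=1$.

Fix a starting point $\hat x\in\operatorname{dom}f_0$, and choose $K>0$ such that

$$L(\hat x,c)\le B+Kc\qquad(c\ge2). \tag{6}$$

The next bound is global. It includes the time spent near saddle points.

**Lemma 11.** *Assume (A1)–(A3), and let $a$ be regular. There is a constant $C$ with the following property. If $c\ge c^\circ$, $0<\delta\le\frac12$ and $L(y_0,c)\le L(\hat x,c)$, then $\|w_l\|\le\delta$ for some $l\le Cc^{\nu+2N+1}\ln(1/\delta)$.*

**Proof:** Write $E_l:=L(y_l,c)$. These values are nonincreasing and lie in $[B,B+Kc]$. Define

$$\varphi(E):=\max\Big\{\delta^2,\ \min\big\{1,\ \min_j|E-v_j(c)|\big\}\Big\}.$$

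Suppose that $\|w_l\|>\delta$. Either $\|w_l\|>c^{-N}$, or (5) gives $\min_j|E_l-v_j(c)|\le c^N\|w_l\|^2$. In both cases $\|w_l\|^2\ge c^{-2N}\varphi(E_l)$. By (A3),

$$E_{l-1}-E_l\ge\chi\varphi(E_l),\qquad\text{where }\chi:=\frac1{\beta c^{\nu+2N}}\le1.$$

Since $\varphi$ is 1-Lipschitz,

$$\int_{E_l}^{E_{l-1}}\frac{dE}{\varphi(E)}\ge\int_0^{\chi\varphi(E_l)}\frac{ds}{\varphi(E_l)+s}=\ln(1+\chi)\ge\frac\chi2.$$

On the other hand,

$$\int_B^{B+Kc}\frac{dE}{\varphi(E)}\le Kc+2r\big(1+2\ln(1/\delta)\big).$$

The intervals $[E_l,E_{l-1}]$ do not overlap. So the number of indices with $\|w_l\|>\delta$ is at most $2/\chi$ times the last bound. ♠

The scheme moves the penalty parameter down and up through an interval, in ever smaller increments. We allow two choices of the *base parameters* $c_k$, $k\ge0$:

$$\text{(a) } c_k=c\text{ for a fixed }c\ge2,\qquad\text{(b) } c_k=k+2.$$

**Algorithm 12.** At stage $k=1,2,\dots$, put $m:=2^k$.

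1. Let $\gamma$ run through the values $2c_{k-1}+\frac im(c_k-2c_{k-1})$ for $i=1,\dots,m$. Then let it run through the values $2^{i/m}c_k$ for $i=1,\dots,m$.
2. For each $\gamma$, apply the descent method to $L(\cdot,\gamma)$. Start from the previous output or from $\hat x$, whichever has the smaller value. The very first run starts from $\hat x$. Output the first $y_l$ with $\|w_l\|\le16^{-m}$.
3. Let $x^{k,0},\dots,x^{k,m}$ be the last $m+1$ outputs, which correspond to $\gamma=2^{i/m}c_k$, $i=0,\dots,m$. Return

$$z_k:=\sum_{i=0}^m\omega_{m,i}\,x^{k,i}.$$

The comparison with $\hat x$ is a safeguard used by Lu and Zhang [18]. Every run in step 2 stops, by (A3) and the bound $L\ge B$. The sum in step 3 can be accumulated, so the scheme adds only a fixed number of stored vectors to the descent method.

We can now state our main result.

**Theorem 13.** *Assume (A1)–(A3), and let $a$ be regular, as almost every anchor is. Suppose that $\hat x\in X_0$, or that $f_0$ and $\Phi$ are convex. Then there is $\bar c$ such that the following hold for Algorithm 12, both under choice (a) with any $c>\bar c$ and under choice (b).*

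*(i) There are an asymptotically stationary point $x^*\in X_0$ and constants $C>0$ and $\vartheta\in(0,1)$ such that*

$$\|z_k-x^*\|\le C\vartheta^{2^k}\qquad\text{for all }k.$$

*(ii) As $\varepsilon\downarrow0$, the total number of descent steps after which the returned points stay within $\varepsilon$ of $x^*$ is*

$$O\big(\log^2(1/\varepsilon)\big)\ \text{ under (a)},\qquad O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^{N'}\big)\ \text{ under (b)},$$

*where $N':=\nu+2N+1$.*

*(iii) In the convex case $x^*$ solves (P). If $\hat x\in X_0$, then $f_0(x^*)\le f_0(\hat x)$. There is $\eta>0$, depending only on $f_0$, $\Phi$ and $a$, such that $x^*$ solves (P) whenever $\hat x\in X_0$ and $f_0(\hat x)<M_P+\eta$.*

**Proof:** By (F3), we may enlarge $c^\circ$ and $N$ so that each $j$ satisfies one of the alternatives

$$v_j(c)\le L(\hat x,c)\ \text{ for all }c\ge c^\circ,\qquad v_j(c)\ge L(\hat x,c)+c^{-N}\ \text{ for all }c\ge c^\circ. \tag{7}$$

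Choose $\bar c\ge c^\circ$ so that every bounded curve $x_j$ satisfies (1) with $c_*=\bar c$.

At stage $k$ write $T:=2c_k$. The parameters of this stage, and the last parameter of the previous stage, lie in $[c_k,T]$. Consecutive ones differ by at most $T/m$. Under both choices, every fixed power of $T$ is $o(m)$ as $k\to\infty$.

*Step 1: the outputs settle on one curve.* For large $k$ we have $c_k>\bar c$ and $16^{-m}\le T^{-N}$. By Lemma 8(i), each output $x$ of stage $k$, with parameter $\gamma$, can then be given a label $j$ such that

$$\|x-x_j(\gamma)\|\le T^N16^{-m},\qquad |L(x,\gamma)-v_j(\gamma)|\le T^N16^{-m}. \tag{8}$$

Let $x,x'$ be consecutive outputs, with parameters $\gamma,\gamma'$ and labels $j,j'$, where $x'$ belongs to stage $k$. The safeguard gives $L(x,\gamma)\le L(\hat x,\gamma)$. By (6),

$$(\gamma-1)\Phi(x)+\frac1{2\gamma}\|x-a\|^2\le K\gamma.$$

Thus $\Phi(x)\le2K$ and $\|x-a\|^2\le2K\gamma^2$. Since $\gamma\le2\gamma'$, we obtain

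$$L(x',\gamma')\le L(x,\gamma')\le L(x,\gamma)+4K|\gamma'-\gamma|.$$

The point $x$ may belong to stage $k-1$, but in any case its errors in (8) are at most $T^N4^{-m}$. Using also $|v_j'|\le T^N$, we find

$$v_{j'}(\gamma')\le v_j(\gamma')+2T^N4^{-m}+(4K+T^N)\frac Tm.$$

For large $k$, the last two terms add up to less than $T^{-N}$. Distinct critical values at $\gamma'$ differ by at least $T^{-N}$, so $j'\le j$. The labels are therefore eventually nonincreasing, and hence eventually constant. From now on $j$ denotes the final label.

*Step 2: the limit.* In the convex case $r=1$, and Lemma 8(ii)–(iii) shows that $x_j(c)$ tends to an asymptotically stationary solution $x^*$.

Now let $\hat x\in X_0$. By the safeguard and (8), the parameters of late stages satisfy $v_j(\gamma)\le L(\hat x,\gamma)+T^N16^{-m}$. This rules out the second alternative in (7). Since $L(\hat x,c)\to f_0(\hat x)$, Lemma 8(ii) gives an asymptotically stationary limit $x^*\in X_0$ with $f_0(x^*)\le f_0(\hat x)$.

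The curves $x_1,\dots,x_r$ have finitely many feasible limits, and these do not depend on $\hat x$. Choose $\eta>0$ so that $f_0\ge M_P+\eta$ at each of these limits which is not a solution. This proves (iii).

*Step 3: the rate.* For large $k$, all points $x^{k,i}$ have label $j$. By (8), Lemma 2(i) and Proposition 3,

$$\begin{aligned}\|z_k-x^*\|&\le\|z_k-R_mx_j(c_k)\|+\|R_mx_j(c_k)-x^*\|\\ &\le T^N2^{-m}+4A(m+1)^4(\bar c/c_k)^{m/(100p^4)}.\end{aligned}$$

For large $k$ the ratio $\bar c/c_k$ is at most a constant smaller than one. Since $m=2^k$ and $T^N=o(m)$, this proves (i).

*Step 4: the cost.* Stage $k$ consists of $2m$ runs with tolerance $16^{-m}$. For large $k$, Lemma 11 bounds its cost by $O(m^2T^{N'})$ steps. The finitely many earlier stages have finite cost. So the first $k$ stages cost $O(4^kc_k^{N'})$ steps. By (i), accuracy $\varepsilon$ holds from a stage with $2^k=O(\log(1/\varepsilon))$ onwards. This proves (ii). ♠

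**Remark 14.** Taking $\Phi=0$, the theorem applies to every proper, coercive, lower semicontinuous subanalytic function, from any point of its domain. The order of the step count does not depend on the Łojasiewicz exponent.

**Remark 15.** Consider a semidefinite program

$$\min\{\langle G,Y\rangle:\ \mathcal AY=b,\ Y\succeq0\}$$

whose solution set is nonempty and bounded. Let $f_0$ be the objective plus the indicator function of the cone, and let $\Phi(Y)=\|\mathcal AY-b\|^2$.

A recession direction $D$ of a nonempty level set of $f_0+\Phi$ satisfies $D\succeq0$, $\mathcal AD=0$ and $\langle G,D\rangle\le0$. Hence $D=0$, and (A2) holds. Theorem 13 therefore applies to the projected gradient method, for every anchor and every positive semidefinite starting point. It requires no primal Slater point, dual solution or strict complementarity.

### 3.3 When $f_0$ is unbounded below

If $f_0$ is unbounded below, (A2) may fail for $\Phi=\|h\|^2$. Burachik [8, Section 3.1] handles objectives of at most linear decay by multiplying the penalty by $\|x-\hat x\|$, under a global error bound. For subanalytic data, a standard Łojasiewicz-type argument shows that a higher power makes both restrictions unnecessary.

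**Proposition 16.** *Let $f_0$ and $h$ be subanalytic, with $h$ continuous. Put*

$$\Phi(x):=(1+\|x-\hat x\|^2)^s\|h(x)\|^2,\qquad q(c):=\inf_x\{f_0(x)+c\Phi(x)\}.$$

*The following hold for every sufficiently large integer $s$.*

*(i) $q(c)\to M_P$. Hence Theorem 5 applies to $q$, even if (P) has no solution.*

*(ii) If the restriction of $f_0$ to $X_0$ has bounded level sets, then (A1) and (A2) hold.*

**Proof:** (i) The set

$$Z_R:=\{x:\|x-\hat x\|\le R,\ f_0(x)\le M_P-1/R\}$$

is compact and misses $X_0$. By (F1) and (F3), there is $N_0>0$ such that, for large $R$,

$$\|h\|^2\ge R^{-N_0}\quad\text{and}\quad f_0\ge M_P-R^{N_0}\qquad\text{on }Z_R. \tag{9}$$

Let $s\ge N_0$ and fix a large $R_0$. If $f_0(x)\le M_P-1/R_0$, then $x\in Z_R$ for $R:=\max\{R_0,\|x-\hat x\|\}$. Therefore

$$\Phi(x)\ge(R/R_0)^{2s}R^{-N_0}\ge R_0^{-2s}R^{N_0}.$$

For $c\ge R_0^{2s}$ this gives $f_0(x)+c\Phi(x)\ge M_P$. Hence $M_P-1/R_0\le q(c)\le M_P$, and $R_0$ is arbitrarily large.

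(ii) Assumption (A1) is clear. Define

$$\phi(R):=\min\big\{R,\ \inf\{f_0(x):x\in X_0,\ \|x-\hat x\|=R\}\big\}-1.$$

This function is subanalytic and tends to infinity. The compact set $\{x:\|x-\hat x\|=R,\ f_0(x)\le\phi(R)\}$ misses $X_0$. After enlarging $N_0$, the bounds (9) hold on this set for large $R$. On the whole sphere of radius $R$ about $\hat x$ we then have

$$f_0+\Phi\ge\min\{\phi(R),\ M_P-R^{N_0}+R^{2s-N_0}\}.$$

For $s>N_0$, the right side tends to infinity. ♠

## 4 Limits of acceleration

We first show that no rule for updating multipliers can replace the signed weights.

**Example 17.** Let $n=1$, $f_0(x)=-x^2$ and $h(x)=x^d$, with $d\ge3$ odd. Then $X_0=\{0\}$ and $M_P=0$. Consider the augmented Lagrangian

$$-x^2+ux^d+cx^{2d}.$$

For any $u$, the sign of $x$ can be chosen so that $ux^d\le0$. Hence $u=0$ is a best multiplier, and

$$M_D(c)=-\frac{d-1}{d}\,(dc)^{-1/(d-1)}.$$

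Every global minimizer is nonzero and satisfies $ux^d\le0$. Stationarity then gives $|x|\ge(dc)^{-1/(2d-2)}$.

With bounded penalty parameters, the minimizers thus stay away from the solution, and all convex combinations of dual values stay away from $M_P$. If the parameter grows polynomially with the iteration count, these errors decay at best polynomially. In contrast, Lemma 2(iii) gives $R_mM_D(c)=M_P$ for every $c\ge1$ and every $m\ge100(d-1)^3$.

Next, no fixed weights can beat a geometric rate with bounded parameters, even on convex quadratic problems.

**Proposition 18.** *For each $m\ge1$, take parameters $\gamma_{m,0},\dots,\gamma_{m,m}\in[0,T]$ and real weights $\alpha_{m,i}$ with sum one. There is $b\in(0,1)$ such that, for $f_0(x)=bx^2-2x$, $h(x)=x$ and $q(c):=\inf(f_0+ch^2)$,*

$$\Big|\sum_{i=0}^m\alpha_{m,i}\,q(\gamma_{m,i})-M_P\Big|\ge e^{-4m}(T+1)^{-m-1}$$

*for infinitely many $m$.*

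**Proof:** Here $M_P=0$ and $q(c)=-1/(b+c)$. The left side equals $|Q_m(b)|/\prod_i(b+\gamma_{m,i})$, where $Q_m$ is a monic polynomial of degree $m$. The denominator is at most $(T+1)^{m+1}$.

Write $\ln^-y:=\max\{0,-\ln y\}$. For every complex $z$ we have $\int_0^1\ln^-|b-z|\,db\le2$. Summing over the roots gives $\int_0^1\ln^-|Q_m(b)|\,db\le2m$. Hence $|Q_m|\ge e^{-4m}$ on a subset of $(0,1)$ of measure at least $1/2$. Some $b$ belongs to infinitely many of these subsets. ♠

**Remark 19.** The threshold in Theorem 5 must depend on the problem. Let $\operatorname{dom}f_0=\{0,1\}$, $h(x)=x$ and $f_0(1)=-T$. Whether $f_0(0)$ is $0$ or $1$, we have $\inf(f_0+ch^2)=c-T$ for all $c\le T$. The two optimal values differ.

## 5 Conclusions

For subanalytic data, the dual values on one bounded interval of sufficiently large parameters determine the optimal primal value, and universal weights recover it at a geometric rate. Under the assumptions of Theorem 13, the same weights give descent methods a polylogarithmic step count, however degenerate the problem is. This realizes the acceleration anticipated in [8], using a sequence of Lagrangians which can be fixed in advance.

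The results are asymptotic and assume exact arithmetic. The threshold and the constants can be large. The weights amplify errors by up to $8^m$, which is why the subproblems are solved to tolerance $16^{-m}$. For a nonconvex problem and an arbitrary feasible starting point, the limit need not be a minimizer.

Two questions remain open. One is whether the square in $\log^2(1/\varepsilon)$ is necessary for schemes with fixed weights. The other is what rate is possible for data such as $x\log x$ near zero, where the expansion (1) can fail.

## References

[1] R. Andreani, G. Haeser and J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, **60**:627–641, 2011.

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, **116**:5–16, 2009.

[3] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, **137**:91–129, 2013.

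[4] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, **3**:1251–1277, 2021.

[5] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. *Advances in Applied Mathematics*, **156**, 2024.

[6] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[7] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, **18**:556–572, 2007.

[8] R. S. Burachik. On asymptotic Lagrangian duality for nonsmooth optimization. *ANZIAM Journal*, **58**:C93–C123, 2017.

[9] R. S. Burachik and X. Q. Yang. Asymptotic strong duality. *Numerical Algebra, Control and Optimization*, **1**:539–548, 2011.

[10] H. Cohen, F. Rodriguez Villegas and D. Zagier. Convergence acceleration of alternating series. *Experimental Mathematics*, **9**:3–12, 2000.

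[11] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[12] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[13] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, **15**:189–193, 1986.

[14] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84**:497–540, 1996.

[15] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, **26**:513–534, 2016.

[16] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization*, **22**:384–407, 2012.

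[17] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[18] Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. *Mathematical Programming*, **135**:149–193, 2012.

[19] A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numerische Mathematik*, **63**:391–409, 1992.

[20] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[21] M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306, 2026.

[22] J. Xu, G. Li and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
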